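\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Convex equilateral polyhedra approximate\\ every convex body in three-space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A convex polyhedron is equilateral when its edges all have one length. We prove that such polyhedra can approach any convex shape: given a convex body in $\R^3$ and $\varepsilon>0$, for every sufficiently large $n$ there is a convex equilateral polyhedron with exactly $n$ faces within Hausdorff distance $\varepsilon$ of the body. No subdivision of edges or faces is allowed. Consequently, when a continuous translation-invariant functional is maximized over polyhedra of unit diameter with $n$ faces, the cost of requiring equal edges tends to zero as $n$ grows. We also show that faces with at most four sides do not suffice, and that in higher dimensions every convex body is a limit of polytopes whose ratio of longest to shortest edge tends to one.
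\end{abstract}

\section{Introduction}
A \emph{polyhedron} is the convex hull of finitely many points of $\R^3$ that do not lie in a plane. It is \emph{equilateral} when its edges share a common length, and \emph{small} when it has unit diameter. Edges and faces are always the true ones: neither may be cut into pieces. Distances between convex sets are Hausdorff distances.

Since the work of Vincze~\cite{vincze}, a recurring question about extremal polygons has been how much is lost by requiring equal sides. For the maximal perimeter of a convex small $n$-gon,
\begin{itemize}
\item nothing is lost when $n$ is not a power of two~\cite{reinhardt};
\item something is lost for $n=4$ and $n=8$, see~\cite{ahmp,ba};
\item for $n=2^s$ the loss is $O(1/n^4)$, as shown by Mossinghoff~\cite{mossinghoff}, and Bingane and Audet~\cite{ba} lowered the bound to $\pi^4/n^4+O(1/n^5)$.
\end{itemize}
Local optimality in the equilateral problem was recently studied in~\cite{ayala}. The loss tends to zero for an elementary reason, which applies to any continuous functional. One can walk around a smooth strictly convex curve in $n$ equal steps and adjust the step until the polygon closes. Thus every planar convex body is a limit of equilateral polygons.

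This argument has no counterpart in space. Up to congruence, a polyhedron of a given combinatorial type has as many degrees of freedom as it has edges, so prescribing their lengths typically leaves no freedom to choose the shape. The familiar equilateral polyhedra are indeed special. Only eight have all faces triangular~\cite{fw}. Apart from prisms and antiprisms, only finitely many have regular faces~\cite{zalgaller}. Schein and Gayed~\cite{sg} found highly symmetric examples among the Goldberg cages. Sums of segments of equal length approximate the ball~\cite{bl}, but their limits are all zonoids. Minkowski sums do not remove the difficulty: by a theorem of Shephard~\cite{shephard}, sums of homothets from a family approximate a simplicial polyhedron only if single homothets already do. Our main result is that there is nevertheless no restriction on the limit shape.

\begin{theorem}\label{thm:main}
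Let $K\subset\R^3$ be a nonempty compact convex set and let $\varepsilon>0$. For every sufficiently large $n$, there exists a convex equilateral polyhedron with exactly $n$ faces whose distance to $K$ is less than $\varepsilon$.
\end{theorem}

\begin{corollary}
Let $\Phi$ be a continuous translation-invariant function on the compact convex subsets of $\R^3$ of unit diameter. The supremum of $\Phi$ over the equilateral small polyhedra with $n$ faces tends to $\max\Phi$ as $n\to\infty$.
\end{corollary}

The corollary follows by approximating a maximizer and rescaling to unit diameter.

The proof uses the classical correspondence between polyhedra and balanced networks of arcs on the sphere, in which edge lengths become weights. We split each weighted arc into many arcs of weight one, after replacing each vertex by a cloud of nearby vertices. The closest earlier idea known to us is in Nabutovsky and Parsch~\cite[Section~3.1]{np}. They consider such clouds for planar networks with three fixed endpoints, and point out that a theorem of Parsch makes the splitting impossible there. The difficulty is that a cloud may collapse when equilibrium is imposed. We prevent this in two stages, first with expander graphs and then by deleting Hamiltonian paths from complete bipartite graphs.

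Section~\ref{sec:nets} sets up the correspondence and Section~\ref{sec:proof} proves Theorem~\ref{thm:main}. Section~\ref{sec:more} shows that faces with five or more sides are needed, and proves a version with nearly equal edges in every dimension. Section~\ref{sec:end} lists what remains open.

\section{Polyhedra and balanced nets}\label{sec:nets}
For points $x,y$ of the unit sphere $S^2$ with $y\ne\pm x$, let $\theta(x,y)$ be their spherical distance and set
\[
\nu(x,y)=\frac{x\times y}{\|x\times y\|},\qquad
g(x,y)=\frac{y-\ip{x}{y}x}{\sin\theta(x,y)}.
\]
Thus $g(x,y)$ is the unit tangent at $x$ pointing to $y$, and $\nu=x\times g$.

A \emph{net} is a finite simple graph without isolated vertices, with a weight $w_{uv}>0$ on each edge and a point $x_v\in S^2$ for each vertex, such that $x_u\ne\pm x_v$ whenever $u\sim v$. Each edge is drawn as the shorter great-circle arc. Arcs may cross or overlap, and nonadjacent vertices may coincide. We write $\theta_{vu},\nu_{vu},g_{vu}$ for the values at $(x_v,x_u)$. The \emph{measure} of the net is the weighted sum of the length measures of its arcs. The net is \emph{separated} if no two arcs lie on the same great circle. It is \emph{balanced} if all the forces
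\[
f_v=\sum_{u\sim v}w_{uv}\,g_{vu}
\]
vanish. Since $\nu_{uv}=-\nu_{vu}$, every net satisfies
\begin{equation}\label{eq:torque}
\sum_v\ip{f_v}{\omega\times x_v}=0\qquad\text{for all }\omega\in\R^3.
\end{equation}

The \emph{normal net} of a polyhedron $P$ has a vertex at the outer unit normal of each face. Two vertices are joined when the faces share an edge, and the weight is the length of that edge. The vectors $w_{uv}\nu_{vu}$, $u\sim v$, are the oriented sides of the face $v$, so this net is balanced. Its measure is
\[
m_P=(\Delta+2)h_P,
\]
where $h_P$ is the support function and $\Delta$ is the distributional Laplacian on $S^2$. The same formula defines $m_K$ for every compact convex set; it is twice the first area measure~\cite[Chapters~4 and~8]{schneider}. The map $K\mapsto m_K$ is Minkowski additive and weakly continuous. It determines $K$ up to translation, and the mass of $m_K$ is $4\pi$ times the mean width.

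\begin{lemma}\label{lem:dual}
\begin{enumerate}
\item[(a)] The measure of a separated balanced net with all weights equal to one is $m_P$ for a polyhedron $P$ whose edges all have length one.
\item[(b)] If $m_{P_k}\to m_Q$ weakly, then suitable translates of $P_k$ converge to $Q$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The cones over the arcs cut $\R^3$ into open regions. Assign a vector $q_R$ to each region $R$, so that crossing a cone adds its unit normal in the direction of crossing. To see that this is consistent, remove from $S^2$ the finitely many endpoints and intersection points of arcs. It suffices to consider a small loop around a removed point $x$. The increments along it add up to $\pm x\times f$, where $f$ is the sum of the unit tangents leaving $x$. Arcs passing through $x$ contribute opposite tangents, and arcs ending there are balanced. Hence $f=0$.

The function $h(z)=\ip{q_R}{z}$, $z\in R$, extends continuously to $\R^3$ and is positively homogeneous. Along a generic line its slope increases at every crossing, so $h$ is convex. It is therefore the support function of a polytope $P$. The edge vectors of $P$ are the jumps of $\nabla h$, which have length one, and $m_P$ is the given measure. Finally, a separated net contains no half great circle, so $P$ is neither a segment nor a polygon.

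(b) The mean widths are bounded. Translate $P_k$ so that its Steiner point is that of $Q$. By the Blaschke selection theorem, every subsequence has a convergent subsequence. Its limit has the measure and the Steiner point of $Q$, so it equals $Q$.
\end{proof}

We next describe perturbations of a balanced net. Let $\pi_v$ be the orthogonal projection onto $T_v=x_v^\perp$. A point $y_v\in S^2$ near $x_v$ is given the coordinate $\xi_v=\pi_vy_v$. Put $\gamma_{vu}(\xi_v,\xi_u)=\pi_vg(y_v,y_u)$. This is a smooth function, and differentiation gives
\begin{equation}\label{eq:taylor}
\gamma_{vu}(\xi,\eta)=g_{vu}+\frac{\ip{\eta}{\nu_{vu}}-\cos\theta_{vu}\,\ip{\xi}{\nu_{vu}}}{\sin\theta_{vu}}\,\nu_{vu}+O(\|\xi\|^2+\|\eta\|^2).
\end{equation}
The linearization of the forces is thus $-\Hs$, where $\Hs$ is the symmetric operator on $\bigoplus_vT_v$ given by
\[
(\Hs\xi)_v=H_v\xi_v-\sum_{u\sim v}\frac{w_{uv}}{\sin\theta_{vu}}\ip{\xi_u}{\nu_{vu}}\nu_{vu},
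\qquad
H_v=\sum_{u\sim v}w_{uv}\cot\theta_{vu}\;\nu_{vu}\nu_{vu}^{T}.
\]
Its kernel contains the infinitesimal rotations $\xi_v=\omega\times x_v$. We call a balanced net \emph{nondegenerate} if
\begin{enumerate}
\item[(N1)] the kernel of $\Hs$ consists only of infinitesimal rotations;
\item[(N2)] each $H_v$ is positive definite on $T_v$;
\item[(N3)] for each $v$ and all neighbors $u,u'$ of $v$, possibly equal,
\[
\ip{H_v^{-1}\nu_{vu}}{\nu_{vu'}}\ne0
\qquad\text{and}\qquad
\ip{H_v^{-1}g_{vu}}{\nu_{vu'}}\ne0 .
\]
\end{enumerate}
These conditions persist for balanced nets on the same graph with nearby weights and positions. The following lemma disposes of the rotations.

\begin{lemma}\label{lem:border}
Suppose that a nondegenerate net has weights $w_{uv}=\mu_u\mu_v$, with all $\mu_v>0$. The system
\begin{equation}\label{eq:border}
\sum_{u\sim v}\mu_u\gamma_{vu}(\xi_v,\xi_u)-\pi_v(\omega\times y_v)=0\quad\text{for all }v,
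\qquad
\sum_v\mu_v\,x_v\times\xi_v=0
\end{equation}
has invertible derivative with respect to $(\xi,\omega)$ at $(0,0)$.
\end{lemma}
\begin{proof}
The system is square. A vector in the kernel satisfies $(\Hs\xi)_v+\mu_v\,\omega\times x_v=0$. Pairing with $(\omega\times x_v)_v\in\ker\Hs$ gives $\omega=0$. By (N1), $\xi_v=\omega'\times x_v$ for some $\omega'$. Pairing the last equation with $\omega'$ gives $\omega'=0$.
\end{proof}

For any positive values of the $\mu_v$, a small solution of~\eqref{eq:border} is a balanced net with weights $\mu_u\mu_v$. Indeed, its forces are $\mu_v\,\omega\times y_v$, and these vanish by~\eqref{eq:torque}.

We also use two classical results. Petersen's theorem~\cite{petersen} states that a bridgeless $3$-regular graph has a perfect matching. The other concerns rigidity.

\begin{theorem}[Dehn~\cite{dehn}]\label{thm:dehn}
Let $q_i$ be the vertices of a simplicial polyhedron. If $\ip{q_i-q_j}{\dot q_i-\dot q_j}=0$ for every edge $q_iq_j$, then $\dot q_i=\omega\times q_i+b$ for some $\omega,b\in\R^3$.
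\end{theorem}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
We pass successively to integer weights, to weights of the form $\mu_u\mu_v$, and to weights equal to one. The number of faces is adjusted last.

\begin{lemma}\label{lem:start}
Every nonempty compact convex set $K\subset\R^3$ is a limit of simplicial polyhedra with rational edge lengths whose normal nets are separated and nondegenerate.
\end{lemma}
\begin{proof}
Let $B$ be the unit ball and let $\rho>0$ be small. Take a simplicial polyhedron $Q$ at distance less than $\rho/10$ from $K+\rho B$. A point on an edge of $Q$ can be written as $k+z$ with $k\in K$ and $\|z\|\le1.1\rho$. The normal $x$ of either adjacent face satisfies $\ip{z}{x}\ge0.9\rho$, so it makes an angle less than $\pi/4$ with $z$. Thus all arcs of the normal net are shorter than $\pi/2$, and (N2) holds.

For (N1), move the normals $x_v$ with velocities $\xi\in\ker\Hs$, keeping the weights fixed. Then $\sum_{u\sim v}w_{uv}\nu_{vu}=x_v\times f_v$ has zero derivative. Hence the vectors $w_{uv}\dot\nu_{vu}$, placed on the oriented edges of $Q$, sum to zero around each face. They are therefore differences of vertex velocities $\dot q_i$. Since $\dot\nu_{vu}\perp\nu_{vu}$, Theorem~\ref{thm:dehn} yields $\dot\nu_{vu}=\omega\times\nu_{vu}$. Differentiating $\ip{x_v}{\nu_{vu}}=0$ shows that $\xi_v-\omega\times x_v$ is orthogonal to all sides of the face $v$. It lies in $T_v$, so it is zero.

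For (N3), fix a face $F$ and number its sides $1,2,3$. With $c_i=w_i\cot\theta_i>0$, we have
\[
H=\sum_ic_i\nu_i\nu_i^T,\qquad(\det H)H^{-1}=\sum_ic_ig_ig_i^T,
\]
and $\ip{g_i}{\nu_j}=0$ exactly when $i=j$. The number $\ip{H^{-1}\nu_k}{\nu_j}$ is positive for $j=k$. For $j\ne k$, its expansion has exactly one nonzero term. Next,
\[
(\det H)\ip{H^{-1}g_k}{\nu_j}=\sum_{i\ne j}c_i\ip{g_i}{g_k}\ip{g_i}{\nu_j}
\]
is a nonzero linear form in the $c_i$, because the two vectors $g_i$ cannot both be orthogonal to $g_k$.

Each $c_i$ can be varied alone while $F$ stays fixed. To do so, move the third vertex $q$ of the $i$th neighboring face off the plane of that face, keeping it in the planes of the other neighbors of $F$ that contain it. This is possible because all these planes are face planes of the tetrahedron $\operatorname{conv}(F\cup\{q\})$. Thus (N3) holds on an open dense set of vertex positions near $Q$. So does the absence of parallel edges, which means that the net is separated.

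Finally, if $Q$ has $V$ vertices, it has $3V-6$ edges. By Theorem~\ref{thm:dehn}, the map from vertex positions to edge lengths is a submersion. A further small perturbation makes all lengths rational.
\end{proof}

\begin{lemma}\label{lem:product}
Let $Q$ be a simplicial polyhedron with integer edge lengths whose normal net is separated and nondegenerate. Then a positive multiple of $m_Q$ is a weak limit of measures of separated nondegenerate nets with the following properties:
\begin{enumerate}
\item[(i)] the weights are $\mu_u\mu_v$, where the $\mu_v$ are positive rational numbers;
\item[(ii)] the graph has a perfect matching $v\leftrightarrow v^*$ with $\mu_v=\mu_{v^*}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Index the vertices of the normal net by the faces $F$ of $Q$, and let $a_e$ be the weight of $e=FF'$. The graph is $3$-regular and $3$-connected, so it has a perfect matching $F\leftrightarrow F^*$. Orient its edges arbitrarily. For a large odd prime $p>\max a_e$, set
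\[
S_e=\{(t,t^2+j):t\in\mathbb F_p,\ 0\le j<a_e\}\subset\mathbb F_p^2.
\]
This set contains $0$ and has $pa_e$ elements. Replace $F$ by the cloud of vertices $(F,\alpha)$, $\alpha\in\mathbb F_p^2$, all placed at $x_F$. If $e$ is oriented from $F$ to $F'$, join $(F,\alpha)$ to $(F',\beta)$ when $\beta-\alpha\in S_e$. With unit weights, this is a balanced net of measure $p^3m_Q$. It satisfies (N2) and (N3), and it has the perfect matching $(F,\alpha)\leftrightarrow(F^*,\alpha)$.

Let $A_{FF'}$ be the adjacency matrix between the clouds $F$ and $F'$, divided by $p$. The sum of a nontrivial character of $\mathbb F_p^2$ over $S_e$ is either zero or a sum of $a_e$ quadratic Gauss sums. Hence $A_{FF'}$ has Euclidean operator norm at most $a_e/\sqrt p$ on vectors with zero sum.

Let $\Hs'$ be the operator $\Hs$ of the new net, divided by $p$. On fields that are constant on each cloud, it is the operator $\Hs$ of $Q$. It also preserves the orthogonal complement $Z$, which consists of the fields with zero sum on each cloud. For large $p$ it is invertible there, and
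\begin{equation}\label{eq:inverse}
(\Hs'|_Z)^{-1}=\operatorname{diag}(H_F^{-1})+O(p^{-1/2})
\end{equation}
in operator norm, with a constant depending only on $Q$. In particular, (N1) holds.

We now open the clouds. Let $W$ be the space of real functions $\delta$ on the vertices that have zero sum on each cloud and satisfy $\delta_{F,\alpha}=\delta_{F^*,\alpha}$. For $\delta\in W$ and small $t$, put $\mu=1+t\delta$. By Lemma~\ref{lem:border} and the implicit function theorem, there are balanced positions depending smoothly on $t$. Their velocity at $t=0$ is
\[
\dot x=(\Hs'|_Z)^{-1}\varphi,\qquad
\varphi_{F,\alpha}=\sum_{F'\sim F}(A_{FF'}\delta_{F'})_\alpha\;g_{FF'}.
\]
Fix $F$, a neighbor $F'$, and $\alpha\ne\alpha'$. We claim that, if $p$ is large enough in terms of $Q$, the linear form
\[
\Lambda(\delta)=\ip{\dot x_{F,\alpha}-\dot x_{F,\alpha'}}{\nu_{FF'}}
\]
is not identically zero on $W$.

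Let $b=A_{FF^*}^T(\mathbf 1_\alpha-\mathbf 1_{\alpha'})$. Take $\delta_F=\delta_{F^*}=b$, and $\delta=0$ on the other clouds. Then $\delta\in W$, $\varphi_F=(A_{FF^*}b)\,g_{FF^*}$, and $\|\varphi\|=O(p^{-1/2}\|b\|)$. By~\eqref{eq:inverse},
\begin{equation}\label{eq:form}
\Lambda(\delta)=\ip{H_F^{-1}g_{FF^*}}{\nu_{FF'}}\,\|b\|^2+O(p^{-1}\|b\|).
\end{equation}
Two distinct translates of $S_e$ have different fibers over all but at most one value of the first coordinate. Their symmetric difference thus has at least $2(p-1)$ elements, which gives $\|b\|\ge p^{-1/2}$. By (N3), the first term in~\eqref{eq:form} dominates. The claim follows.

Fix such a prime $p$. Choose a rational $\delta\in W$ at which none of the finitely many forms $\Lambda$ vanishes, and let $t\to0$ through positive rational values. The resulting nets are nondegenerate, satisfy (i) and (ii), and have measures tending to $p^3m_Q$.

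It remains to show that they are separated for small $t$. Two arcs on the same great circle must come from the same edge $FF'$, since the net of $Q$ is separated. They use two different vertices in one of the clouds, say $(F,\alpha)$ and $(F,\alpha')$. The pole of the circle is $\nu_{FF'}+O(t)$. Its scalar product with the difference of these two positions is $t\Lambda(\delta)+O(t^2)\ne0$, a contradiction.
\end{proof}

One could now replace each vertex $v$ by $\mu_vM$ coincident copies and each edge by a complete bipartite graph. This gives unit weights, but the arcs overlap. The next lemma separates all the copies by deleting at most two edges at each of them.

\begin{lemma}\label{lem:split}
Let $m$ be the measure of a separated nondegenerate net satisfying (i) and (ii). There are separated balanced nets with unit weights, indexed by arbitrarily large integers $M$, whose measures divided by $M^2$ converge weakly to $m$.
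\end{lemma}
\begin{proof}
Take $M$ such that all $M_v=\mu_vM$ are integers. Replace $v$ by a set $C_v$ of $M_v$ vertices, and join $C_u$ completely to $C_v$ whenever $u\sim v$. For each matched pair $\{v,v^*\}$, delete the edges of a Hamiltonian path in the complete bipartite graph on $C_v\cup C_{v^*}$. Such a path exists because $M_v=M_{v^*}$. Let $N(i)$ be the set of the one or two neighbors of $i$ on its deleted path. All implied constants below depend only on the given net. Write $\bar H_v=H_v/\mu_v$.

\smallskip
\emph{Existence of an equilibrium.} Give $i\in C_v$ a position $y_i$ with coordinate $\xi_i\in T_v$. We solve
\begin{equation}\label{eq:split}
\frac1M\sum_{u\sim v}\sum_{j\in C_u}\gamma_{vu}(\xi_i,\xi_j)-\pi_v(\omega\times y_i)
=\frac1M\sum_{j\in N(i)}\gamma_{vv^*}(\xi_i,\xi_j)
\end{equation}
for all $v$ and $i\in C_v$, together with $M^{-1}\sum_v\sum_{i\in C_v}x_v\times\xi_i=0$. We use maximum norms for the unknowns and the equations.

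The left sides vanish at $(\xi,\omega)=0$, and their second derivatives are bounded independently of $M$. Their derivative at $0$ has a uniformly bounded inverse. Indeed, averaging the linearized equations over each $C_v$ gives the invertible system of Lemma~\ref{lem:border} for $\omega$ and the means $\bar\xi_v$. The deviation of the $i$th left side from this average is $-\bar H_v(\xi_i-\bar\xi_v)$, which then determines $\xi_i$. The right sides and their derivatives are $O(1/M)$. For large $M$, the contraction principle therefore gives a solution with
\[
\max_i\|\xi_i\|=O(1/M).
\]
The force on $i$ in the new net is $M\omega\times y_i$. By~\eqref{eq:torque}, $\omega=0$ and the net is balanced. Only $O(M)$ edges were deleted, so the measures converge as claimed.

\smallskip
\emph{Separation within a cloud.} By (N3), there is $\kappa>0$ such that
\[
|\ip{z}{\nu_{vu}}|\ge2\kappa\|z\|
\quad\text{for all $v$, all $u\sim v$, and }z\in\{\bar H_v^{-1}g_{vv^*},\ \bar H_v^{-1}\nu_{vv^*}\}.
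\]
Call $D\in T_v$ \emph{transverse} if $D\ne0$ and $|\ip{D}{\nu_{vu}}|\ge\kappa\|D\|$ for every $u\sim v$. We show that, for large $M$, the vector $\xi_i-\xi_{i'}$ is transverse whenever $i\ne i'$ lie in the same cloud.

Number the vertices of their deleted path $0,1,\dots,2M_v-1$. The indices $i,i'$ have the same parity, so $c=(i+i')/2$ is an integer. Reflect the path about $c$: put
\[
r=\min(c,\,2M_v-1-c),\qquad D_k=\xi_{c+k}-\xi_{c-k}\quad(0\le k\le r).
\]
It suffices to prove that $D_1,\dots,D_r$ are transverse. The vertices $c\pm k$ lie in one cloud $C_{v_k}$, where $v_k\in\{v,v^*\}$. Write $\nu=\nu_{vv^*}$ and $\theta=\theta_{vv^*}$.

Subtract equation~\eqref{eq:split} at $c-k$ from that at $c+k$. The sums on the left run over the same vertices. By~\eqref{eq:taylor} and the mean value theorem, their difference is $-(\bar H_{v_k}+O(1/M))D_k$.

Since $2M_v-1$ is odd, exactly one of $c\pm r$ is an end of the path. For $k=r$, one right side therefore has one term and the other has two. This gives
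\begin{equation}\label{eq:end}
MD_r=\pm\bar H_{v_r}^{-1}g_{v_rv_r^*}+O(1/M).
\end{equation}
For $1\le k<r$, pair the neighbor $c+k+1$ with $c-k-1$, and the neighbor $c+k-1$ with $c-k+1$. We obtain
\begin{equation}\label{eq:rec}
MD_k=-\frac{\ip{D_{k+1}}{\nu}}{\sin\theta}\,\bar H_{v_k}^{-1}\nu
+O\!\left(\frac{\|D_{k+1}\|}{M}+\|D_k\|+\|D_{k-1}\|\right).
\end{equation}

If $\|D_{k-1}\|\le\|D_k\|$ and $M$ is large, then~\eqref{eq:rec} implies
\[
\|D_k\|\le\frac CM\|D_{k+1}\|\le\|D_{k+1}\|
\]
with a constant $C$ independent of $k$. Since $D_0=0$, this holds for all $k<r$ by upward induction. The whole error term in~\eqref{eq:rec} is thus $O(\|D_{k+1}\|/M)$.

We now argue downward. By~\eqref{eq:end}, $D_r$ is transverse. If $D_{k+1}$ is transverse, the main term of~\eqref{eq:rec} has norm at least a fixed positive multiple of $\|D_{k+1}\|$. Hence $D_k$ is nonzero and makes an angle $O(1/M)$ with the line spanned by $\bar H_{v_k}^{-1}\nu$. This bound uses only the transversality of $D_{k+1}$, so it does not deteriorate along the path. By the choice of $\kappa$, the vector $D_k$ is transverse.

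\smallskip
\emph{Separation of the arcs.} For large $M$, two arcs on the same great circle must come from the same edge $uv$ of the given net. They use two different vertices $i,i'$ of one cloud, say $C_v$. The pole of the circle is $\nu_{vu}+O(1/M)$, and it is orthogonal to
\[
y_i-y_{i'}=\xi_i-\xi_{i'}+O(\|\xi_i-\xi_{i'}\|/M).
\]
This contradicts the transversality of $\xi_i-\xi_{i'}$.
\end{proof}

Take a polyhedron $Q$ close to $K$ from Lemma~\ref{lem:start}, and apply Lemmas~\ref{lem:product} and~\ref{lem:split} to a dilate of $Q$ with integer edges. By Lemma~\ref{lem:dual}(a) and a diagonal argument, $m_Q$ is a weak limit of measures of equilateral polyhedra. By Lemma~\ref{lem:dual}(b), there are a polyhedron $E$ with unit edges and $\lambda>0$ such that $\lambda E$ is within $\varepsilon/2$ of $K$.

\medskip
It remains to obtain exactly $n$ faces. Minkowski addition superposes the arcs of the summands. A segment contributes a great circle, and a triangle contributes three half great circles. The faces of the sum correspond to the \emph{nodes} of the superposition, the points where at least three branches meet. If the summands have unit edges and no two summands have parallel edges, the sum has unit edges.

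Let $T$ be a triangle with unit sides and normals $\pm o$. Choose successively generic rotations $R_1,R_2,\dots$, so close to the identity that each $\lambda R_iE$ is within $\varepsilon/4$ of $\lambda E$. We require that the arcs of $R_iE$ avoid $\pm o$ and that no two summands of
\[
E_q=T+R_1E+\dots+R_qE
\]
have parallel edges. If $E_q$ has $v_q$ faces, then $v_{q+1}\le v_q+O(q)$, with a constant depending on $E$.

Choose a great circle $\sigma$ through $\pm o$ that contains no arc and no other node of any $E_q$. Only countably many circles are excluded. Let $b_i=O(1)$ be its number of crossings with the arcs of $R_iE$. Add to $E_q$ a total of $r=\lceil q^{2/3}\rceil$ generic unit segments, centered at the origin, whose great circles are sufficiently close to $\sigma$. The number of faces becomes
\[
N_q=v_q+r(3+b_1+\dots+b_q)+r(r-1).
\]
Here $N_q\to\infty$ and $N_{q+1}\le N_q+O(q)$. Given a large $n$, let $q$ be the least index with $N_q\ge n+15$. Then $q$ is large and the excess $N_q-n$ is $O(q)$.

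We remove the excess by putting some of the $r$ circles in special position, keeping them distinct, close to $\sigma$, and otherwise generic. Passing one circle through $\pm o$ removes three nodes. Passing a group of $t\ge3$ other circles through a common generic pair of antipodal points removes $t(t-1)-2$ nodes. Use the first operation if the excess is odd, which leaves an even excess of at least $12$. Next use the largest group that leaves an excess of at least $8$. What remains is even and $O(\sqrt q)$. It is a sum of $4$'s and $10$'s, which are removed by disjoint groups of three and four circles. In all, $O(\sqrt q)$ circles are used, which is fewer than $r$ for large $n$.

The resulting polyhedron has unit edges and exactly $n$ faces. After scaling by $\lambda/q$, its distance to $K$ is at most $3\varepsilon/4+O(q^{-1/3})$, which is less than $\varepsilon$ for large $n$. Theorem~\ref{thm:main} follows.\qed

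\section{Faces with few sides and higher dimensions}\label{sec:more}
Some faces in our construction have many sides. An equilateral face with at most four sides is a regular triangle or a rhombus. The next result shows that polyhedra with only such faces cannot approach even a nonregular tetrahedron.

\begin{proposition}\label{prop:faces}
Let polyhedra $P_k$ converge to a polyhedron $Q$. If every face of every $P_k$ is an equilateral triangle or is centrally symmetric, then every triangular face of $Q$ is equilateral.
\end{proposition}
\begin{proof}
Let $x_0$ be the normal of a triangular face of $Q$. Using a smooth orthonormal frame near $x_0$, represent each unit tangent vector $\tau$ by a complex number $z(\tau)$. Let $\chi$ be a smooth cutoff function, supported where the frame is defined, with $\chi(x_0)=1$ and vanishing at the other face normals of $Q$. Set $\psi(x,\tau)=\chi(x)z(\tau)^5$. For the normal net of a polyhedron $P$, define
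\[
I(P)=\sum_v\sum_{u\sim v}w_{uv}\,\psi(x_v,g_{vu}).
\]
Since $5$ is prime to $6$, each face of $P_k$ contributes zero. Thus $I(P_k)=0$.

The function $\psi$ is odd in $\tau$, so its derivative $\psi'$ along the geodesic flow is even. Integrating along each arc gives $I(P)=-\int\psi'\,d\tilde m_P$, where $\tilde m_P$ is the lift of $m_P$ to the bundle of tangent lines of $S^2$.

We claim that $\tilde m_{P_k}\to\tilde m_Q$. The matrix-valued measure $\nu\nu^Tm_P$ is the distribution $\nabla^2h_P+h_P\operatorname{Id}$ on $S^2$, so it depends continuously on $P$. A subsequential limit of the lifts therefore projects to $m_Q$, and its conditional mean of $\nu\nu^T$ agrees almost everywhere with that of $\tilde m_Q$. This mean has rank one, which forces the conditional measure to be concentrated on a single line. The claim follows, and so $I(Q)=0$.

Let $a_j$ be the side lengths of the triangle and $z_j$ the unit outer normals of its sides. We have
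\[
\sum_ja_jz_j^5=\sum_ja_jz_j=\sum_ja_j\bar z_j=0.
\]
The vectors $(z_j)$ and $(\bar z_j)$ are independent in $\mathbb C^3$, so $z_j^5=Az_j+B\bar z_j$ for some $A,B$. The three distinct numbers $z_j^2$ are then the roots of $X^3-AX-B$, and their sum is zero. They are consequently equally spaced on the unit circle, and the triangle is equilateral.
\end{proof}

For $d\ge4$, balance must be imposed along cones spanned by $d-2$ normals. Splitting the normals into clouds then produces more equations than unknowns, so the proof of Theorem~\ref{thm:main} does not apply. Clouds still give nearly equal edges.

\begin{proposition}\label{prop:high}
Let $d\ge3$, let $K\subset\R^d$ be a convex body, and let $\varepsilon>0$. There exists a convex $d$-polytope within distance $\varepsilon$ of $K$ whose longest edge is at most $1+\varepsilon$ times its shortest edge.
\end{proposition}
\begin{proof}
Take a simple polytope $Q=\{y:\ip{y}{x_F}\le b_F\text{ for all facets }F\}$ within $\varepsilon/2$ of $K$. Let $\mathcal E$ be its set of edges. An edge $e$ has length $\ell_e$ and lies in a set $\mathcal F(e)$ of exactly $d-1$ facets, which determines $e$. Choose positive integers $a_e$ such that any two of the numbers $\ell_e/a_e$ have ratio less than $1+\varepsilon$, and an integer $M>\max a_e$.

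For each facet $F$ and each label $\alpha\in(\mathbb Z/M)^{\mathcal E}$, choose a vector $x_{F,\alpha}$ close to $x_F$, so that any $d$ of the chosen vectors are linearly independent. Choose labels $\alpha_F$ uniformly at random, subject to
\[
\sum_{F\in\mathcal F(e)}\alpha_F(e)\in\{0,1,\dots,a_e-1\}\pmod M\qquad\text{for every }e\in\mathcal E.
\]
The polytope $Q_\alpha=\{y:\ip{y}{x_{F,\alpha_F}}\le b_F\text{ for all }F\}$ is close to $Q$ and has the same combinatorial type. Let $P$ be the Minkowski average of the $Q_\alpha$. It is within $\varepsilon$ of $K$ if the perturbations are small enough.

Fix $e$. Different coordinates of the labels are independent. If $e'\ne e$, the constraint for $e'$ involves a facet outside $\mathcal F(e)$, so $(\alpha_F(e'))_{F\in\mathcal F(e)}$ is uniform on $(\mathbb Z/M)^{d-1}$. The coordinate $e$ itself is uniform on $a_eM^{d-2}$ tuples. Hence each possible value of $(\alpha_F)_{F\in\mathcal F(e)}$ has probability $1/(a_eL)$, where $L=M^{(d-1)|\mathcal E|-1}$.

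The normal cone of the edge $e$ of $Q_\alpha$ is generated by the vectors $x_{F,\alpha_F}$, $F\in\mathcal F(e)$. By general position, two edges of the summands are parallel exactly when they have the same $e$ and the same labels on $\mathcal F(e)$. In that case their normal cones coincide. Each edge of $P$ is therefore the weighted sum of one entire class of parallel edges. Its length is $(\ell_e+o(1))/(a_eL)$ as the perturbations tend to zero, and the result follows from the choice of the $a_e$.
\end{proof}

\section{Conclusion}\label{sec:end}
Convex equilateral polyhedra with $n$ faces become dense among all convex bodies in $\R^3$ as $n\to\infty$. In space, as in the plane, equal edges therefore cost nothing in the limit for continuous extremal problems at fixed diameter. Three questions are left open. Our proof gives no rate of convergence. We do not know whether a universal bound on the number of sides per face is possible; by Proposition~\ref{prop:faces}, it would be at least five. Finally, for $d\ge4$ we obtain edges that are arbitrarily close to equal, and we do not know whether they can be made exactly equal.

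\begin{thebibliography}{99}
\small
\bibitem{ahmp} C. Audet, P. Hansen, F. Messine, and S. Perron, ``The minimum diameter octagon with unit-length sides: Vincze's wife's octagon is suboptimal,'' \emph{J. Combin. Theory Ser. A}, vol.~108, pp.~63--75, 2004.
\bibitem{ayala} J. Ayala Hoffmann and T. Ayala Coppola, ``First order geometry of equilateral small polygons,'' arXiv:2611.23066, 2026.
\bibitem{ba} C. Bingane and C. Audet, ``Tight bounds on the maximal perimeter of convex equilateral small polygons,'' arXiv:2105.10618, 2021.
\bibitem{bl} J. Bourgain and J. Lindenstrauss, ``Approximating the ball by a Minkowski sum of segments with equal length,'' \emph{Discrete Comput. Geom.}, vol.~9, pp.~131--144, 1993.
\bibitem{dehn} M. Dehn, ``\"Uber die Starrheit konvexer Polyeder,'' \emph{Math. Ann.}, vol.~77, pp.~466--473, 1916.
\bibitem{fw} H. Freudenthal and B. L. van der Waerden, ``Over een bewering van Euclides,'' \emph{Simon Stevin}, vol.~25, pp.~115--121, 1947.
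\bibitem{mossinghoff} M. J. Mossinghoff, ``An isodiametric problem for equilateral polygons,'' \emph{Contemp. Math.}, vol.~457, pp.~237--252, 2008.
\bibitem{np} A. Nabutovsky and F. Parsch, ``Geodesic nets: Some examples and open problems,'' arXiv:1904.00483, 2019.
\bibitem{petersen} J. Petersen, ``Die Theorie der regul\"aren graphs,'' \emph{Acta Math.}, vol.~15, pp.~193--220, 1891.
\bibitem{reinhardt} K. Reinhardt, ``Extremale Polygone gegebenen Durchmessers,'' \emph{Jahresber. Deutsch. Math.-Verein.}, vol.~31, pp.~251--270, 1922.
\bibitem{sg} S. Schein and J. M. Gayed, ``Fourth class of convex equilateral polyhedron with polyhedral symmetry related to fullerenes and viruses,'' \emph{Proc. Natl. Acad. Sci. USA}, vol.~111, pp.~2920--2925, 2014.
\bibitem{schneider} R. Schneider, \emph{Convex Bodies: The Brunn--Minkowski Theory}, 2nd ed. Cambridge University Press, 2014.
\bibitem{shephard} G. C. Shephard, ``Approximation problems for convex polyhedra,'' \emph{Mathematika}, vol.~11, pp.~9--18, 1964.
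\bibitem{vincze} S. Vincze, ``On a geometrical extremum problem,'' \emph{Acta Sci. Math. (Szeged)}, vol.~12, pp.~136--142, 1950.
\bibitem{zalgaller} V. A. Zalgaller, \emph{Convex Polyhedra with Regular Faces}. Consultants Bureau, 1969.
\end{thebibliography}
\end{document}
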